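\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Triangle inequalities and Ricci curvature]{Triangle inequalities and the Ricci curvature of Markov chain Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which jump rates $\pi_j/d_{ij}$ on a finite set have nonnegative Ricci curvature for every target distribution $\pi$. We prove that this holds for all alpha-divergences with $\alpha\in[0,2]$ if and only if $d$ is a metric. The curvature is then at least $\alpha/(2\operatorname{diam}d)$, and this constant is sharp. For the Kullback--Leibler divergence alone, a relaxed triangle inequality is necessary and sufficient, up to the value of one constant. As an application, every independence sampler whose acceptance probabilities are at least Barker's has entropic curvature within a factor four of its spectral gap. Among monotone acceptance functions, Barker's is the exact threshold for nonnegative curvature throughout $\alpha\in[0,2]$.
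\end{abstract}
\maketitle

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method is a rule that turns a target distribution into a Markov chain. The classical rules of Metropolis--Hastings and Barker \cite{Barker,Hastings} produce reversible chains. The law of such a chain follows a gradient flow of the relative entropy in a discrete transport geometry \cite{Maas,Mielke}, and the same is true for other $\phi$-divergences \cite{EM14}. The best lower bound on the Hessian of the divergence is called the Ricci curvature of the chain \cite{EM12}. Positive curvature gives convex decay of the divergence and contraction of the flow. Unlike the spectral gap, it can be destroyed by increasing some of the rates, so comparison arguments do not establish it.

Li and Lu \cite{LL} proposed using curvature to design samplers. Starting from an optimization problem at equilibrium, they arrived at the rates $Q_{ij}=c\pi_j$, which they compared numerically with a Metropolis--Hastings chain. Their generator has positive entropic curvature for every target $\pi$, with no convexity or regularity assumption. This suggests a question. {\em Which other rules are nonnegatively curved for every target? Are the classical acceptance rules among them?}

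We show that the answer is given by the triangle inequality. Let $I=\{1,\dots,n\}$, and let $d_{ij}=d_{ji}>0$ for $i\ne j$. For a target $\pi$, consider the reversible generator
\begin{equation}\label{Q}
Q_{ij}=\frac{\pi_j}{d_{ij}}\quad(j\neq i),\qquad Q_{ii}=-\sum_{j\ne i}Q_{ij}.
\end{equation}
A constant $d$ gives the generator of \cite{LL}. Let $\Delta=\max_{i\neq j}d_{ij}$, and let $\lambda$ be the spectral gap of $Q$. Write $\kappa_\alpha$ for the curvature associated with the alpha-divergence. Here $\alpha=1$ is the Kullback--Leibler (KL) divergence, so that $\kappa_1$ is the entropic Ricci curvature, and $\alpha=0$ is the reverse KL divergence.

\begin{theorem}[Informal]
We have $\kappa_\alpha\ge0$ for all targets $\pi$ and all $\alpha\in[0,2]$ if and only if $d$ is a metric. In this case
\[
\frac{\alpha}{2\Delta}\le\kappa_\alpha\le\lambda\le\frac{30}{\Delta}.
\]
For $\kappa_1\geq0$ to hold for all targets, the condition
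\begin{equation}\label{relaxed}
d_{jk}\le d_{ij}+d_{ik}+\delta\sqrt{d_{ij}d_{ik}}\qquad\text{for all distinct }i,j,k
\end{equation}
is sufficient with $\delta=2\sqrt2-2$ and necessary with $\delta=25$.
\end{theorem}

For an independence sampler with proposal $q$ and weights $w=\pi/q$, the Metropolis rule has $d_{ij}=\max\{w_i,w_j\}$ and the Barker rule has $d_{ij}=w_i+w_j$. Both are metrics, and so is every kernel between them. The theorem also covers iterated importance resampling, and the long-range rates $\pi_j|x_i-x_j|^{-s}$ with $0\le s\le 3/2$ on any finite set of points.

The closest earlier results concern constant $d$. The complete graph was treated by Erbar and Maas \cite{EM12} and by Mielke \cite{Mielke}. M\"unch, Wirth and Zhang \cite[Example 2.13]{MWZ} obtained $\kappa_1\ge\frac12+\min_i\pi_i$ for $Q_{ij}=\pi_j$. By a theorem of Kamtue, Liu, M\"unch and Peyerimhoff \cite[Theorem 1.4]{KLMP}, changing the weights by factors in $[e^{-\varepsilon},e^\varepsilon]$ changes the curvature by at most $27\varepsilon(1+8/Q_{\min})$, where $Q_{\min}$ is the smallest positive rate. This preserves positivity for $\varepsilon$ of order $\min_i\pi_i$. Our theorem allows arbitrary factors in $[1,2]$, whatever $n$ and $\pi$ are.

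Other criteria rest on commuting moves, weak interactions or couplings \cite{CDP,Conforti,EHMT,FM,Pedrotti,WZ}. For nonlocal diffusions, Erbar \cite{Erbar} proved geodesic convexity for translation invariant kernels and Lebesgue measure, and Warren \cite{Warren} constructed the gradient flow for general reference measures. The spectrum of the Metropolis independence sampler is due to Liu \cite{Liu}. We know of no earlier work connecting curvature with the triangle inequality for $\pi_j/Q_{ij}$. Our proof borrows two ideas: tangent line bounds for the mean, from \cite{EM12}, and the splitting of the Hessian over small subgraphs, used by Erbar, Maas and Tetali \cite{EMT} for simple random walks.

Section \ref{sec2} sets up the problem. Section \ref{sec3} states the results, which are proved in section \ref{proofs}. Section \ref{sec4} applies them to sampling algorithms, and section \ref{sec5} discusses what remains open.

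\section{Curvature problems with an arbitrary target}\label{sec2}
We fix the class of generators, recall their curvature, and explain how the triangle inequality enters.

\subsection{Reversible generators and symmetric kernels}
Throughout, $n\ge2$, and a \emph{target} is a probability vector $\pi$ on $I$ with positive entries.

\begin{definition}
A \emph{kernel} is a symmetric matrix $d$ with $d_{ii}=0$ and $0<d_{ij}<\infty$ for $i\ne j$. Its \emph{defect} $\delta(d)$ is the smallest $\delta\ge0$ for which \eqref{relaxed} holds.
\end{definition}
Thus $d$ is a metric exactly when $\delta(d)=0$. The generator \eqref{Q} has symmetric edge weights $\omega_{ij}=\pi_iQ_{ij}=\pi_i\pi_j/d_{ij}$. Every $\pi$-reversible generator with positive off-diagonal entries comes from exactly one kernel. Remark \ref{sparse} shows that nothing is gained by allowing some rates to vanish. If $p(t)$ is the law of the chain, its density $\rho=p/\pi$ solves $\dot\rho=Q\rho$.

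\subsection{Divergences and Gamma operators}
Let $\phi\in C^3(0,\infty)$ satisfy $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Put $\mathrm D_\phi(p\|\pi)=\sum_i\pi_i\phi(\rho_i)$ and
\[
\theta(x,y)=\frac{x-y}{\phi'(x)-\phi'(y)}=\Big(\int_0^1\phi''\big((1-r)x+ry\big)\,dr\Big)^{-1}.
\]
This function is positive, symmetric and $C^1$. For $\rho\in(0,\infty)^n$ and $f\in\mathbb R^n$ we abbreviate
\[
\theta_{ij}=\theta(\rho_i,\rho_j),\qquad \theta_{i|j}=\partial_1\theta(\rho_i,\rho_j),\qquad f_{ij}=f_i-f_j.
\]

\begin{definition}
Set $\Gamma_1=\sum_{i<j}\omega_{ij}\theta_{ij}f_{ij}^2$ and
\begin{equation}\label{G2}
\Gamma_2=\sum_{i<j}\omega_{ij}\Big[\tfrac12\big(\theta_{i|j}(Q\rho)_i+\theta_{j|i}(Q\rho)_j\big)f_{ij}^2-\theta_{ij}f_{ij}\big((Qf)_i-(Qf)_j\big)\Big].
\end{equation}
The \emph{Ricci curvature} $\kappa_\phi=\kappa_\phi(d,\pi)$ is the infimum of $\Gamma_2/\Gamma_1$ over all nonconstant $f$ and all $\rho>0$ with $\sum_i\pi_i\rho_i=1$.
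\end{definition}

These are the Gamma operators of \cite{LL}, written in the form used in \cite{EM12,EM14}. Along the flow, with $f=\phi'(\rho)$, one has $\frac{d}{dt}\mathrm D_\phi=-\Gamma_1$ and $\frac{d^2}{dt^2}\mathrm D_\phi=2\Gamma_2$. If $\kappa_\phi>0$, both the divergence and its dissipation therefore decay at rate $2\kappa_\phi$. For the KL divergence, the flow also contracts the discrete transport distance at rate $\kappa_\phi$ \cite[Proposition 4.7]{EM12}.

\begin{definition}
We call $\phi$ \emph{admissible} if $\theta(\cdot,y)$ is concave for every $y>0$. Its \emph{index} is then
\[
\alpha_\phi=2-\sup_{x,y>0}\frac{x\,\partial_1\theta(x,y)+y\,\partial_2\theta(x,y)}{\theta(x,y)}.
\]
\end{definition}
A positive concave function $h$ on $(0,\infty)$ satisfies $0\le xh'(x)\le h(x)$. Hence for admissible $\phi$ we have
\begin{equation}\label{basic}
0\le\rho_i\theta_{i|j}\le\theta_{ij},
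\end{equation}
and $\alpha_\phi\in[0,2]$. We do not assume that $\theta$ is jointly concave.

The alpha-divergence is defined by $\phi_\alpha''(x)=x^{\alpha-2}$, and we write $\kappa_\alpha$ for its curvature. The values $\alpha=0,1,2$ give the reverse KL, KL and $\chi^2$ divergences. The corresponding functions $\theta$ are $xy$, the logarithmic mean, and $1$. In general $\theta$ is homogeneous of degree $2-\alpha$, so the normalization of $\rho$ may be dropped in the definition of $\kappa_\alpha$.

\subsection{Kernels that are curved for every target}
Our problem is to find the kernels $d$ such that $\kappa_\phi(d,\pi)\ge0$ for all $\pi$. A first hint comes from the equilibrium $\rho=1$. Li and Lu write $\Gamma_2=\sum_{i<j}a_{ij}f_{ij}^2$ and compute the coefficients there. For $\phi''(1)=1$ and the weights above, their formula becomes
\[
\frac{a_{ij}}{\omega_{ij}}=\frac{\pi_i+\pi_j}{d_{ij}}+\sum_{k\ne i,j}\pi_k\,\frac{d_{ik}+d_{jk}-d_{ij}}{d_{ik}d_{jk}}.
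\]
These numbers are nonnegative for all $\pi$ exactly when $d$ is a metric. By itself this says nothing about curvature, since $\Gamma_2\ge0$ at equilibrium for every reversible chain. We show that the same condition controls $\Gamma_2$ at all densities.

\begin{remark}
We use the framework of \cite{LL}, where the labels $\alpha=0$ and $\alpha=1$ are interchanged, but none of its global estimates. The refined KL rate stated there is too large. For uniform $\pi$ it would give decay at least as fast as $e^{-2t}$, whereas from a point mass the ratio $\mathrm D_{\rm KL}(p(t)\|\pi)/\mathrm D_{\rm KL}(p(0)\|\pi)$ tends to $e^{-t}$ as $n\to\infty$. The bound $\kappa_1\ge\frac12$ is correct.
\end{remark}

\section{Main results}\label{sec3}
The first result determines the curvature of a metric kernel up to a constant factor whenever $\alpha_\phi>0$.

\begin{theorem}\label{main}
Let $d$ be a metric of diameter $\Delta$, and let $\phi$ be admissible. For every target $\pi$,
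\[
\frac{\alpha_\phi}{2\Delta}\le\kappa_\phi(d,\pi)\le\lambda\le\frac{30}{\Delta}.
\]
\end{theorem}

\begin{proposition}\label{alpha}
The function $\phi_\alpha$ is admissible if and only if $\alpha\in[0,2]$, and its index is then $\alpha$. For each such $\alpha$, the infimum of $\Delta\,\kappa_\alpha(d,\pi)$ over all metrics and targets on three states equals $\alpha/2$.
\end{proposition}

Neither hypothesis of Theorem \ref{main} can be weakened.

\begin{theorem}\label{converse}
{\rm(i)} A kernel $d$ satisfies $\kappa_0(d,\pi)\ge0$ for every target $\pi$ if and only if it is a metric.

{\rm(ii)} If $\phi$ is not admissible, then $\kappa_\phi(d,\pi)$ is unbounded below over targets and metrics of diameter one on four states.
\end{theorem}

For the KL divergence, the logarithmic mean is strictly concave in each variable. This leaves room to violate the triangle inequality, and the defect measures how much.

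\begin{theorem}\label{KL}
Let $d$ be a kernel, and let $\delta_0=2\sqrt2-2$.

{\rm(i)} If $\delta(d)\le\delta_0$, then for every target $\pi$,
\[
\kappa_1(d,\pi)\ge\Big(1-\frac{\delta(d)}{\delta_0}\Big)\frac1{2\Delta}.
\]

{\rm(ii)} If $\kappa_1(d,\pi)\ge0$ for every target $\pi$, then $\delta(d)\le25$.
\end{theorem}

We next turn to acceptance rules. An \emph{acceptance function} is a nondecreasing function $g\colon(0,\infty)\to(0,\infty)$ with $g(t)=t\,g(1/t)$. Put $g_\infty=\sup g\in(0,\infty]$. Given a positive proposal distribution $q$, the corresponding independence sampler has rates
\begin{equation}\label{IS}
Q_{ij}=q_j\,g(w_j/w_i),\qquad w_i=\pi_i/q_i.
\end{equation}
The Metropolis rule is $g(t)=\min\{1,t\}$, and the Barker rule is $g(t)=t/(1+t)$.

\begin{corollary}\label{accept}
The sampler \eqref{IS} has $\kappa_\alpha\ge0$ for all $n,\pi,q$ and all $\alpha\in[0,2]$ if and only if
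\[
g(t)\ge g_\infty\,\frac{t}{1+t}\qquad\text{for all }t>0.
\]
For $\kappa_1\ge0$ to hold for all $n,\pi,q$, the condition
\begin{equation}\label{gdelta}
g(t)\ge g_\infty\,\frac{t}{1+t+\delta\sqrt t}\qquad\text{for all }t>0
\end{equation}
is sufficient with $\delta=\delta_0$ and necessary with $\delta=25$.
\end{corollary}

\subsection{Proofs}\label{proofs}
We first reduce the lower bounds to an inequality on three states. Let $\phi$ be admissible, and write $\alpha=\alpha_\phi$ and $e_{ij}=\theta_{ij}f_{ij}^2$. By \eqref{basic} and the definition of the index,
\begin{equation}\label{euler}
2\theta_{ij}+\theta_{i|j}(x-\rho_i)+\theta_{j|i}(y-\rho_j)\ge\alpha\theta_{ij}\qquad\text{for all }x,y\ge0.
\end{equation}
For a triple $\{i,j,k\}$ of distinct states, define
\begin{gather*}
W_i=\theta_{i|j}(\rho_k-\rho_i)f_{ij}^2+\theta_{i|k}(\rho_j-\rho_i)f_{ik}^2+2(\theta_{ij}+\theta_{ik})f_{ij}f_{ik},\\
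T_{ijk}=d_{jk}W_i+d_{ik}W_j+d_{ij}W_k.
\end{gather*}
The quantity $T_{ijk}$ does not involve $\pi$ and is linear in $d$.

\begin{lemma}\label{reduce}
Let $0\le\gamma\le\alpha/\Delta$. Suppose that for all $\rho$, $f$ and all triples,
\begin{equation}\label{triple}
\frac{T_{ijk}}{d_{ij}d_{ik}d_{jk}}\ge\gamma\Big(\frac{e_{ij}}{d_{ij}}+\frac{e_{ik}}{d_{ik}}+\frac{e_{jk}}{d_{jk}}\Big).
\end{equation}
Then $\kappa_\phi(d,\pi)\ge\gamma/2$ for every target $\pi$.
\end{lemma}
\begin{proof}
Expanding $Q\rho$ and $Qf$ in \eqref{G2} gives
\[
2\Gamma_2=\sum_i\sum_{j,k\ne i}\frac{\pi_i\pi_j\pi_k}{d_{ij}d_{ik}}\Big[\theta_{i|j}(\rho_k-\rho_i)f_{ij}^2+2\theta_{ij}f_{ij}f_{ik}\Big].
\]
When $k=j$, the bracket is at least $\alpha e_{ij}$, by \eqref{euler} with $x=y=\rho_j$. Grouping the other terms by triples, we get
\[
2\Gamma_2\ge\alpha\sum_{i<j}\pi_i\pi_j(\pi_i+\pi_j)\frac{e_{ij}}{d_{ij}^2}+\sum_{i<j<k}\pi_i\pi_j\pi_k\frac{T_{ijk}}{d_{ij}d_{ik}d_{jk}}.
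\]
Multiplying $\Gamma_1$ by $\sum_k\pi_k=1$ gives
\[
\Gamma_1=\sum_{i<j}\pi_i\pi_j(\pi_i+\pi_j)\frac{e_{ij}}{d_{ij}}+\sum_{i<j<k}\pi_i\pi_j\pi_k\Big(\frac{e_{ij}}{d_{ij}}+\frac{e_{ik}}{d_{ik}}+\frac{e_{jk}}{d_{jk}}\Big).
\]
Now compare the two expressions term by term.
\end{proof}

Fix a triple and label it $\{1,2,3\}$. For $\{i,j,k\}=\{1,2,3\}$ put $X_k=W_i+W_j$. This is the value of $T_{123}$ for the degenerate metric in which $i$ and $j$ coincide and lie at distance one from $k$. Also put
\begin{align*}
G_{ij}&=2\theta_{ij}+\theta_{i|j}(\rho_k-\rho_i)+\theta_{j|i}(\rho_k-\rho_j),\\
\beta_{i|k}&=\theta_{ik}+\theta_{i|k}(\rho_j-\rho_i)-\theta_{jk}.
\end{align*}
We have $G_{ij}\ge\alpha\theta_{ij}$ by \eqref{euler}, and $\beta_{i|k}\ge0$ by the concavity of $\theta(\cdot,\rho_k)$. A single $W_i$ has no sign, but the sum of any two is a sum of squares.

\begin{lemma}\label{squares}
We have
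\begin{gather}
X_k=(G_{ij}+\theta_{ik}+\theta_{jk})f_{ij}^2+\beta_{i|k}f_{ik}^2+\beta_{j|k}f_{jk}^2,\label{cut}\\
W_1+W_2+W_3\ge\alpha(e_{12}+e_{13}+e_{23}).\label{equi}
\end{gather}
Moreover, for $A,B\ge0$, with the convention $0/0=0$,
\begin{equation}\label{line}
BX_3+AX_2\ge\alpha\Big(Be_{12}+Ae_{13}+\frac{AB}{A+B}\,e_{23}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Since $f_{ij}f_{ik}+f_{ji}f_{jk}=f_{ij}^2$, the terms of $W_i+W_j$ containing $\theta_{ij}$, $\theta_{i|j}$ or $\theta_{j|i}$ add up to $G_{ij}f_{ij}^2$. Hence $W_1+W_2+W_3=\sum_{i<j}G_{ij}f_{ij}^2$, which gives \eqref{equi}.

The remaining terms of $W_i+W_j$ are
\[
(\beta_{i|k}+\theta_{jk}-\theta_{ik})f_{ik}^2+(\beta_{j|k}+\theta_{ik}-\theta_{jk})f_{jk}^2+2f_{ij}(\theta_{ik}f_{ik}-\theta_{jk}f_{jk}).
\]
Here the coefficient of $\theta_{ik}$ is $f_{jk}^2-f_{ik}^2+2f_{ij}f_{ik}=f_{ij}^2$. By symmetry, $\theta_{jk}$ has the same coefficient. This proves \eqref{cut}.

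Next, by \eqref{euler},
\[
\theta_{13}+\theta_{23}+\beta_{2|3}=2\theta_{23}+\theta_{2|3}(\rho_1-\rho_2)\ge\alpha\theta_{23}.
\]
Put $m=\min\{|f_{12}|,|f_{23}|\}$ and $m'=\min\{|f_{13}|,|f_{23}|\}$. Then \eqref{cut} gives
\[
X_3\ge\alpha e_{12}+\alpha\theta_{23}m^2,\qquad\text{and likewise}\qquad X_2\ge\alpha e_{13}+\alpha\theta_{23}m'^2.
\]
Since $|f_{12}|+|f_{13}|\ge|f_{23}|$, we have $m+m'\ge|f_{23}|$. Now \eqref{line} follows from $Bm^2+Am'^2\ge\frac{AB}{A+B}(m+m')^2$.
\end{proof}

For the rest of this section we write
\[
a=d_{12},\qquad b=d_{13},\qquad c=d_{23},\qquad\text{so that}\qquad T_{123}=cW_1+bW_2+aW_3.
\]

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The lower bound.} Label the triple so that $c$ is its longest side, and put $\sigma=a+b-c\ge0$. Then
\[
T_{123}=\sigma(W_1+W_2+W_3)+(c-a)X_3+(c-b)X_2.
\]
Apply \eqref{equi}, and apply \eqref{line} with $B=c-a$ and $A=c-b$. Since $A+B\le c$,
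\[
\sigma+\frac{AB}{A+B}\ge\sigma+\frac{(c-a)(c-b)}{c}=\frac{ab}{c}.
\]
Therefore
\begin{equation}\label{goal}
T_{123}\ge\alpha\Big(be_{12}+ae_{13}+\frac{ab}{c}e_{23}\Big)=abc\cdot\frac{\alpha}{c}\Big(\frac{e_{12}}a+\frac{e_{13}}b+\frac{e_{23}}c\Big).
\end{equation}
Thus \eqref{triple} holds with $\gamma=\alpha/\Delta$, and Lemma \ref{reduce} applies.

\emph{The upper bounds.} If $\rho=1$ and $Qf=-\lambda f$, then $\Gamma_2=\lambda\Gamma_1$. Hence $\kappa_\phi\le\lambda$.

To bound $\lambda$, put $R=\Delta/2$. Two points at distance $\Delta$ have disjoint open balls of radius $R$. So one of them, say $o$, has a ball of mass at most $\frac12$. Define
\[
r_i=d_{oi},\qquad F(t)=\sum_{i\colon r_i<t}\pi_i,\qquad H(t)=\int_0^tF(u)\,du.
\]
Then $\pi_o\le F\le\frac12$ on $(0,R]$. Hence the inequality $H(t)\le t^3/(2R^2)$ holds at $t=R$ and fails for small $t>0$. Let $s\in(0,R]$ be the smallest number such that it holds on $[s,R]$. There is equality at $s$. Moreover $F(s)\le3s^2/(2R^2)$: for $s<R$ compare right derivatives, and for $s=R$ use $F(R)\le\frac12$. Thus $sF(s)\le3H(s)$. Integration by parts on $[s,R]$ gives
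\[
\int_s^\infty\frac{F(t)}{t^2}\,dt\le\frac{H(R)}{R^2}+2\int_s^R\frac{H(t)}{t^3}\,dt+\frac1R\le\frac{5}{2R}.
\]

For $t\le R$, apply the Poincar\'e inequality to the indicator of $\{i\colon r_i<t\}$. Since $d_{ij}\ge r_j-r_i$, we get
\[
\frac\lambda2F(t)\le\sum_{r_i<t\le r_j}\frac{\pi_i\pi_j}{r_j-r_i}.
\]
Integrate over $t\in(0,s)$. Only pairs with $r_i<\min\{r_j,s\}$ contribute, and for these
\[
\frac{\min\{r_j,s\}-r_i}{r_j-r_i}\le\frac{s}{\max\{r_j,s\}}.
\]
It follows that
\[
\frac\lambda2H(s)\le sF(s)\sum_j\frac{\pi_j}{\max\{r_j,s\}}=sF(s)\int_s^\infty\frac{F(t)}{t^2}\,dt\le\frac{15}{2R}H(s).
\]
Since $H(s)>0$, we obtain $\lambda\le30/\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{alpha}]
Write $\theta^{(\alpha)}$ for the function $\theta$ associated with $\phi_\alpha$. It is constant for $\alpha=2$. For $1\le\alpha<2$ put $\nu=2-\alpha\in(0,1]$. Then $\theta^{(\alpha)}$ is the $\nu$-th power of
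\[
\Big(\int_0^1\big((1-r)x+ry\big)^{-\nu}\,dr\Big)^{-1/\nu},
\]
which is concave by the reverse Minkowski inequality. So $\phi_\alpha$ is admissible for $\alpha\in[1,2]$. For $\alpha>2$ the function $\theta^{(\alpha)}(x,x)=x^{2-\alpha}$ decreases, which is incompatible with \eqref{basic}. Finally,
\[
\theta^{(\alpha)}(x,1)=\frac{(\alpha-1)(x-1)}{x^{\alpha-1}-1}=x\,\theta^{(2-\alpha)}(1/x,1)\qquad(\alpha\ne1),
\]
and the map $h(x)\mapsto xh(1/x)$ preserves concavity. Hence $\phi_\alpha$ is admissible exactly when $\phi_{2-\alpha}$ is. The index equals $\alpha$ by Euler's identity.

For sharpness, take $0<\eta<\sigma<\frac12$ and
\begin{gather*}
\pi=(\eta,\eta,1-2\eta),\qquad d_{12}=\eta/\sigma,\qquad d_{13}=d_{23}=1,\\
\rho=(t,t,1),\qquad f=(1,-1,0).
\end{gather*}
Then $d$ is a metric with $\Delta=1$, and $Qf=-(1-2\eta+2\sigma)f$. As $\eta\to0$, we have $Q\rho\to(1-t,1-t,0)$ and
\[
\frac{\Gamma_1}{\eta}\to U(t):=4\sigma t^{2-\alpha}+2\theta(t,1),\qquad
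\frac{\Gamma_2}{\Gamma_1}\to1+2\sigma-\frac{(t-1)U'(t)}{2U(t)}.
\]
Since $U(t)\ge4\sigma t^{2-\alpha}$, we have $\limsup_{t\to\infty}tU'(t)/U(t)\ge2-\alpha$. So the infimum is at most $\alpha/2+2\sigma$, and $\sigma$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $f$ be the indicator of the state $2$. Then
\begin{equation}\label{indicator}
\frac{2\Gamma_2}{\pi_2}=\sum_{j\ne2}Q_{2j}\Big[\theta_{2|j}(Q\rho)_2+\theta_{j|2}(Q\rho)_j+2\theta_{2j}(Q_{j2}-Q_{22})\Big].
\end{equation}

(i) Sufficiency follows from Theorem \ref{main} and Proposition \ref{alpha}. For necessity, suppose that for some $\alpha$ we have $\kappa_\alpha(d,\pi)\ge0$ for all $\pi$. Label any three states $1,2,3$ in any order, and fix any $\rho\in(0,\infty)^n$. Let $\pi$ tend to a distribution supported on $\{1,3\}$, and put $x=\pi_1/a$ and $z=\pi_3/c$ in the limit. The limit of \eqref{indicator} is nonnegative, that is,
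\begin{equation}\label{test}
\begin{split}
\frac{xz}{b}(\rho_1-\rho_3)(c\,\theta_{1|2}-a\,\theta_{3|2})\le{}&(x\theta_{2|1}+z\theta_{2|3})\big(x(\rho_1-\rho_2)+z(\rho_3-\rho_2)\big)\\
&+2(x+z)(x\theta_{12}+z\theta_{23}).
\end{split}
\end{equation}
Both sides are homogeneous of degree two in $(x,z)$, so \eqref{test} holds for all $x,z>0$.

For $\alpha=0$ we have $\theta_{ij}=\rho_i\rho_j$. Divide \eqref{test} by $\rho_2$ and let $\rho_2\to\infty$. This gives
\[
\frac{xz}b(\rho_1-\rho_3)(c-a)\le(x+z)(x\rho_1+z\rho_3).
\]
Letting $\rho_3\to0$ yields $z(c-a)\le b(x+z)$. Letting $x\to0$ then yields $c\le a+b$.

(ii) Since $\phi$ is not admissible, there are $\rho_1<\rho_3$ and $\rho_2$ with $\theta_{1|2}<\theta_{3|2}$. Take $\pi=(\eta,\eta,\eta,1-3\eta)$, with $\eta$ so small that some $\rho_4>0$ normalizes $\rho$. Let $d_{13}=\varepsilon\le1$, and let all other distances equal one. This is a metric. The value of $\Gamma_1$ does not depend on $\varepsilon$, while \eqref{indicator} gives
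\[
\Gamma_2=\frac{\eta^3}{2\varepsilon}(\rho_3-\rho_1)(\theta_{1|2}-\theta_{3|2})+O(1)\to-\infty\qquad(\varepsilon\to0).\qedhere
\]
\end{proof}

In the next two lemmas, $\theta(x,y)=\int_0^1x^ry^{1-r}\,dr$ is the logarithmic mean. Put $\Theta=\theta_{12}+\theta_{13}+\theta_{23}$, $u=f_{21}$ and $v=f_{13}$, so that $f_{23}=u+v$. By Euler's identity, \eqref{cut} reads
\begin{equation}\label{cutKL}
\begin{aligned}
X_3&=P_3u^2+\beta_{1|3}v^2+\beta_{2|3}(u+v)^2,&\quad P_3&=\Theta+\rho_3(\theta_{1|2}+\theta_{2|1}),\\
X_2&=P_2v^2+\beta_{1|2}u^2+\beta_{3|2}(u+v)^2,&\quad P_2&=\Theta+\rho_2(\theta_{1|3}+\theta_{3|1}).
\end{aligned}
\end{equation}
Define
\begin{align*}
N_2&=\theta_{1|2}(\rho_1-\rho_3)_+,& J_2&=\beta_{1|2}+\beta_{3|2},\\
N_3&=\theta_{1|3}(\rho_1-\rho_2)_+,& J_3&=\beta_{1|3}+\beta_{2|3}.
\end{align*}

\begin{lemma}\label{logmean}
We have $N_2^2\le P_3J_2$ and $N_3^2\le P_2J_3$.
\end{lemma}
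\begin{proof}
By symmetry it suffices to prove the first inequality, and we may assume $\rho_3<\rho_1$. Put $y=\rho_2$, $h=\theta(\cdot,y)$ and $\psi=1/h'$. Since $h'>0>h''$, the function $\psi$ is strictly increasing. We have
\[
N_2=(\rho_1-\rho_3)h'(\rho_1),\qquad J_2=(\rho_1-\rho_3)\big(h'(\rho_3)-h'(\rho_1)\big)>0.
\]
Consequently
\[
\frac{N_2^2}{J_2}+N_2=\frac{\rho_1-\rho_3}{\psi(\rho_1)-\psi(\rho_3)}=:Z,\qquad P_3+N_2=\Theta+E,
\]
where $E=\rho_1\theta_{1|2}+\rho_3\theta_{2|1}$. We must show that $Z\le\Theta+E$.

We first estimate $\psi'$. For $x\ne y$ let $L=\log(x/y)$. Differentiating $hL=x-y$ twice gives $xh'=(x-h)/L$ and $-x^2h''=(x+y-2h)/L^2$. Hence
\[
\frac1{\psi'(x)}=\frac{(x-h)^2}{x+y-2h}=x+\frac{h^2-xy}{x+y-2h}.
\]
We use the classical bounds $\sqrt{xy}\le h\le\frac23\sqrt{xy}+\frac16(x+y)$; see \cite{Carlson}. They amount to $1\le\frac{\sinh z}{z}\le\frac{2+\cosh z}3$, which follows by comparing power series. They give $x+y-2h\ge4(h-\sqrt{xy})$, and therefore
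\begin{equation}\label{psi}
\frac1{\psi'(x)}\le x+\frac{h+\sqrt{xy}}4\le x+\frac{h(x)}2.
\end{equation}
By continuity this also holds at $x=y$. There are three cases.

\emph{Case $y\le\rho_3$.} On $[\rho_3,\rho_1]$ we have $h(x)\le x$, so $\psi'(x)\ge\frac2{3x}$. Hence $Z\le\frac32\theta_{13}$. By Euler's identity and concavity, $E=\theta_{12}+\theta_{2|1}(\rho_3-\rho_2)\ge\theta_{13}$. Thus $Z\le\Theta+E$.

\emph{Case $\rho_3<y<\rho_1$.} On $[\rho_3,y]$ we have $1/\psi'\le\frac32y\le\frac32\theta_{12}$. On $[y,\rho_1]$ we have $\psi'(x)\ge\frac2{3x}$, whose integral is $\frac23(\rho_1-y)/\theta_{12}$. Hence $Z\le\frac32\theta_{12}$. Since $\rho_1^ry^{1-r}$ increases with $r$, Chebyshev's integral inequality gives
\[
E\ge\rho_1\theta_{1|2}=\int_0^1r\rho_1^ry^{1-r}\,dr\ge\tfrac12\theta_{12}.
\]
Again $Z\le\Theta+E$.

\emph{Case $\rho_1\le y$.} Now $\rho_1\le\theta_{12}$ and $\theta_{1|2}=\int_0^1r(y/\rho_1)^{1-r}\,dr\ge\frac12$. By \eqref{psi},
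\[
Z\le\rho_1+\tfrac12\theta_{12}\le\theta_{12}+\tfrac12\rho_1\le\Theta+E.\qedhere
\]
\end{proof}

\begin{lemma}\label{corner}
Let $\tau=\sqrt2-1$. Then $-\tau W_1\le\sqrt{X_2X_3}$.
\end{lemma}
\begin{proof}
By the definition of $W_1$,
\[
-W_1\le N_2u^2+N_3v^2+2(\theta_{12}+\theta_{13})uv.
\]
Suppose first that $uv\ge0$. Then $(u+v)^2\ge\max\{u^2,v^2\}$. Since $2\tau+\tau^2=1$, formula \eqref{cutKL} gives
\begin{align*}
X_3&\ge2\tau P_3u^2+\tau^2P_3u^2+J_3v^2,\\
X_2&\ge2\tau P_2v^2+J_2u^2+\tau^2P_2v^2.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\sqrt{X_2X_3}\ge\tau\Big(2\sqrt{P_2P_3}\,uv+\sqrt{P_3J_2}\,u^2+\sqrt{P_2J_3}\,v^2\Big).
\]
The claim follows from Lemma \ref{logmean} and $P_2,P_3\ge\theta_{12}+\theta_{13}$.

Now suppose that $uv<0$. By symmetry we may assume $|v|\le|u|$, so that $(u+v)^2\le u^2$. By \eqref{basic}, $N_2\le\theta_{12}$ and $N_3v^2\le\theta_{13}|uv|$. Hence
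\[
-W_1\le N_2(u^2-2|uv|)\le N_2(u+v)^2.
\]
On the other hand, $X_3\ge P_3(u+v)^2$ and $X_2\ge J_2(u+v)^2$. Lemma \ref{logmean} gives $-W_1\le\sqrt{X_2X_3}$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{KL}]
(i) Put $\delta=\delta(d)$. We verify \eqref{triple} with $\gamma=(1-\delta/\delta_0)/\Delta$. Label the triple so that $c$ is largest. If $c\le a+b$, use \eqref{goal}. Otherwise $0<c-a-b\le\delta\sqrt{ab}$. By Lemma \ref{corner} and $\delta_0=2\tau$,
\begin{align*}
T_{123}&=bX_3+aX_2+(c-a-b)W_1\\
&\ge bX_3+aX_2-\frac\delta\tau\sqrt{abX_2X_3}\ \ge\ \Big(1-\frac\delta{\delta_0}\Big)(bX_3+aX_2).
\end{align*}
By \eqref{line} and $a+b<c$, we have $bX_3+aX_2\ge be_{12}+ae_{13}+\frac{ab}ce_{23}$. Divide by $abc$ and apply Lemma \ref{reduce}.

(ii) We must show that $c\le a+b+25\sqrt{ab}$. Exchanging the states $2$ and $3$ if necessary and rescaling $d$, we may assume $a=1$ and $b=\eta^2$ with $0<\eta\le1$. Apply \eqref{test} with $x=z=1$ and $(\rho_1,\rho_2,\rho_3)=(1+3\eta,1,1)$. Then $\theta_{23}=1$ and $\theta_{2|3}=\theta_{3|2}=\frac12$, so
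\[
\frac3\eta\Big(c\,\theta_{1|2}-\frac12\Big)\le3\eta\Big(\theta_{2|1}+\frac12\Big)+4(\theta_{12}+1).
\]
The bound $\rho_1^r\le1+3r\eta$ gives $\theta_{12}\le1+\frac32\eta$ and $\theta_{2|1}\le\frac12(1+\eta)$. Jensen's inequality for the measure $2r\,dr$ gives $2\theta_{1|2}\ge\rho_1^{-1/3}\ge(1+\eta)^{-1}$. Therefore
\begin{align*}
c&\le(1+\eta)\Big(1+\frac{16}3\eta+6\eta^2+\eta^3\Big)\\
&=1+\eta^2+\eta\Big(\frac{19}3+\frac{31}3\eta+7\eta^2+\eta^3\Big)\le1+\eta^2+25\eta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{accept}]
Put $M(x,y)=y/g(y/x)$. This function is symmetric and homogeneous of degree one, and the kernel of \eqref{IS} is $d_{ij}=M(w_i,w_j)$. Given any positive vector $\xi$ and any target $\pi$, the choice $q\propto\pi/\xi$ makes $d_{ij}$ a constant multiple of $M(\xi_i,\xi_j)$. Rescaling a kernel does not change the sign of its curvature. So the sampler has $\kappa_\alpha\ge0$ for all $n,\pi,q$ exactly when every kernel $M(\xi_i,\xi_j)$ has $\kappa_\alpha\ge0$ for every target.

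All these kernels have defect at most $\delta$ if and only if
\[
M(y,z)\le M(x,y)+M(x,z)+\delta\sqrt{M(x,y)M(x,z)}\qquad\text{for all }x,y,z>0.
\]
The right side is nondecreasing in $x$ and tends to $(y+z+\delta\sqrt{yz})/g_\infty$ as $x\to0$. By homogeneity we may take $y=1$ and $z=t$, so the condition is equivalent to \eqref{gdelta}. Now apply Theorems \ref{main}, \ref{converse} and \ref{KL}.
\end{proof}

\begin{remark}\label{sparse}
Suppose that we allow $d_{ij}=\infty$, and that the finite entries form a connected graph which is not complete. Then there are three states with $a,b<\infty$ and $c=\infty$. With $x=\pi_1/a$, the limit of \eqref{indicator} used above equals
\[
-\frac{x\pi_3}{b}(\rho_1-\rho_3)\theta_{1|2}+O(x^2).
\]
For the logarithmic mean this is negative when $\rho_1>\rho_3$ and $x$ is small. So every such rule has negative entropic curvature for some target.
\end{remark}

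\section{Examples}\label{sec4}
We apply the results to three samplers and to two families of kernels. Throughout, $\alpha\in[0,2]$. A discrete time algorithm with transition matrix $P$ is run in continuous time, with generator $P-\mathrm{Id}$.

\subsection{Samplers with independent proposals}
Let $w=\pi/q$ and $w_*=\max_iw_i$.

\begin{example}[Metropolis--Hastings]
The kernel $d_{ij}=\max\{w_i,w_j\}$ is a metric of diameter $w_*$. The spectral gap is $1/w_*$ \cite{Liu}. Hence
\[
\frac{\alpha}{2w_*}\le\kappa_\alpha\le\frac1{w_*}.
\]
The chain used for comparison in \cite{LL} has rates $\frac1{n-1}\min\{1,\pi_j/\pi_i\}$. It is the case of uniform $q$, sped up by the factor $n/(n-1)$. The same bounds hold for it, with $(n-1)\max_i\pi_i$ in place of $w_*$.
\end{example}

\begin{example}[Rules that accept at least as often as Barker's]
Let $Q_{ij}=q_jA_{ij}$ be $\pi$-reversible, where
\[
\frac{w_j}{w_i+w_j}\le A_{ij}\le1.
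\]
The probability $A_{ij}$ need not be a function of $w_j/w_i$. The kernel $d_{ij}=w_j/A_{ij}$ is symmetric, so $\max\{w_i,w_j\}\le d_{ij}\le w_i+w_j$. Thus $d_{jk}\le w_j+w_k\le d_{ij}+d_{ik}$, and $\Delta\le2w_*$. The Poincar\'e inequality for the indicator of a state of weight $w_*$ gives $\lambda\le1/w_*$. Hence
\[
\frac{\alpha}{4w_*}\le\kappa_\alpha\le\lambda\le\frac1{w_*}.
\]

To see what happens below Barker's rule, consider $g(t)=t(1+t^\nu)^{-1/\nu}$ with $\nu>0$. It is Barker's rule for $\nu=1$ and tends to the Metropolis rule as $\nu\to\infty$. By Corollary \ref{accept}, all the curvatures $\kappa_\alpha$ are always nonnegative exactly when $\nu\ge1$. For $\nu<\frac12$, condition \eqref{gdelta} fails as $t\to0$ for every $\delta$, so the entropic curvature is negative for some $\pi$ and $q$. The same conclusion holds for every unbounded $g$, such as the balancing function $\sqrt t$ of \cite{Zanella}.
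\end{example}

\begin{example}[Iterated sampling importance resampling]
From the state $i$, draw $N$ independent proposals from $q$. Choose the next state among these and $i$, with probabilities proportional to $w$. Let $S$ be the total weight of $N-1$ proposals, so that $\mathbb ES=N-1$. For $j\ne i$,
\[
Q_{ij}=\frac{N\pi_j}{\Psi(w_i+w_j)},\qquad\Psi(x)=\Big(\mathbb E\,\frac1{x+S}\Big)^{-1}.
\]
The function $\Psi$ is increasing, and it is subadditive because $\Psi(x)/x$ is nonincreasing. So $d_{ij}=\Psi(w_i+w_j)/N$ is a metric. Jensen's inequality gives $\Psi(x)\le x+N-1$, and therefore
\[
\kappa_\alpha\ge\frac\alpha2\cdot\frac{N}{2w_*+N-1}.
\]
Uniform ergodicity of this sampler in terms of $w_*$ is known \cite{ALV}. As $N\to\infty$, the rates tend to $\pi_j$, which is the generator of \cite{LL} up to a constant factor.
\end{example}

\subsection{Perturbed and long-range kernels}

\begin{example}[Perturbations of the constant kernel]
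Let $Q$ be $\pi$-reversible with $c\pi_j\le Q_{ij}\le Kc\pi_j$ for $j\ne i$. Then $\Delta\le1/c$ and $\delta(d)\le(K-2)_+$. Hence $\kappa_\alpha\ge\alpha c/2$ if $K\le2$, and $\kappa_1>0$ if $K<2\sqrt2$. By Theorem \ref{converse}, the value $2$ cannot be increased for $\alpha=0$.
\end{example}

\begin{example}[Powers of a distance]\label{power}
Let $\ell$ be any metric of diameter one, and let $Q_{ij}=\pi_j\ell_{ij}^{-s}$. For $0\le s\le1$ the kernel $\ell^s$ is a metric, so $\kappa_\alpha\ge\alpha/2$. For $1\le s\le2$ we use the known elementary inequality
\[
(x+y)^s\le x^s+y^s+(2^s-2)(xy)^{s/2}.
\]
It holds because $(2\cosh z)^s-2\cosh sz$ is nonincreasing for $z\ge0$. Indeed, with $t=e^{-2z}$, the derivative has the sign of $(1+t)^{s-1}(1-t)-(1-t^s)$, and
\[
(1+t)^{s-1}(1-t)\le1-(2-s)t-(s-1)t^2\le1-t^s
\]
by the Bernoulli and arithmetic-geometric mean inequalities. Thus $\delta(\ell^s)\le2^s-2$. Theorem \ref{KL} gives, for every target,
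\[
\kappa_1\ge\frac{2^{3/2}-2^s}{2(2^{3/2}-2)},\qquad1\le s\le\tfrac32.
\]
For points on a line and $s>1$, these generators discretize fractional diffusions of order $s-1$ with an arbitrary weight $\pi$.

For $s>2$, the three points $-\varepsilon,0,1$ on a line have defect of order $\varepsilon^{1-s/2}$. For small $\varepsilon$, some target therefore has $\kappa_1<0$.
\end{example}

\section{Discussions}\label{sec5}
Every kernel satisfies $Q_{ij}\ge\pi_j/\Delta$, and this alone gives exponential decay of each $\phi$-divergence. The triangle inequality supplies the second order information: convexity of the divergence, exponential decay of its dissipation, and contraction of the flow. Theorems \ref{converse} and \ref{KL} show that a lower bound on the rates cannot give nonnegative curvature.

The lower bound in Theorem \ref{main} uses only that $\theta$ is positive, symmetric, $C^1$ and concave in each variable. It therefore applies to the arithmetic mean, which corresponds to the Bakry--\'Emery condition \cite[Proposition 2.5]{Pedrotti}. So metric kernels also have Bakry--\'Emery curvature at least $1/(2\Delta)$ for every target.

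Our characterization is exact for the reverse KL divergence and for the whole alpha family. For the KL divergence alone it identifies the form of the condition, but leaves a gap between the constants $2\sqrt2-2$ and $25$. Likewise, the supremum of the exponents in Example \ref{power} for which every metric and every target give $\kappa_1\ge0$ lies in $[\frac32,2]$. We have not determined its value.

\end{document}
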